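# A short proof of the rate of convergence of the wavelet hard thresholding estimator of a continuous-discrete density function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the wavelet hard thresholding estimator of Chesneau, Dewan and Doosti for the joint density of a failure time and a cause of failure. The setting is theirs: i.i.d. data, compact support, a bounded failure time density, bounded compactly supported wavelets and a large enough threshold constant. We give a short self-contained proof that the $\mathbb L_2$ risk is at most of order $(\ln n/n)^{2s/(2s+1)}$ when the step extension of the density lies in a Besov ball $\mathbf B^s_{p,r}(M)$. The proof rests on a single exponential moment. It needs no fourth moment bound, no separate Besov estimate for the levels left out of the estimator and no distinction between $p\ge2$ and $p<2$. It works for all $s>\max(0,1/p-1/2)$, which contains the original range.

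**Key words and phrases:** Density estimation, competing risks, wavelets, hard thresholding, oracle inequality.

## 1 Introduction

Lifetime data often pair a continuous variable, the time of a failure, with a discrete one, its cause. Wavelet thresholding, introduced by Donoho and Johnstone (1994) and developed for densities by Donoho *et al.* (1996), estimates a function without knowledge of its smoothness. Chesneau, Dewan and Doosti (2012) adapted it to such mixed data, using a step function device of Dong and Jiang (2009). Their main result (Theorem 5.2 there) is that a bivariate hard thresholding estimator has the univariate rate $(\ln n/n)^{2s/(2s+1)}$ over $\mathbf B^s_{p,r}(M)$, where $r\ge1$ and either $p\ge2$, $s>0$ or $1\le p<2$, $s>2/p$. Hu *et al.* (2018) extended the study to $\mathbb L_p$ risks and added lower bounds.

The original proof obtains a fourth moment bound from the Rosenthal inequality and a deviation bound from the Bernstein inequality, and joins them by the Cauchy-Schwarz inequality. The thresholding error is cut into four sums, two of which are cut again. The levels left out of the estimator are controlled by Besov embeddings. Three of these terms are bounded once for $p\ge2$ and once for $p<2$.

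Shorter routes are known. Delyon and Juditsky (1996) replaced the four sums by a deterministic inequality for the thresholding rule. Their approach still takes both a fourth moment bound and a deviation bound as input; see Section 3.2 of Chesneau and Lecué (2006). Reynaud-Bouret and Rivoirard (2008) and Reynaud-Bouret *et al.* (2011) deduced rates from oracle inequalities, for univariate estimators with random thresholds. For bounded functions and $1\le p\le2$ they reached the range $s>1/p-1/2$. In their inequalities the omitted levels form a separate term, which they control by stopping at resolution $(n/\ln n)^c$ with $c$ large enough in terms of $s$ and $p$.

In this paper we prove the theorem of Chesneau, Dewan and Doosti, for their estimator and under their model assumptions, from elementary inequalities alone. We retain the deterministic inequality of Delyon and Juditsky, which we prove again, and the comparison with an ideal risk, which is due to Donoho and Johnstone. Three things shorten the argument further.

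- All the probability needed is in one bound, $E(n^Z)\le2n$, where $Z$ is the normalized error of a coefficient. It follows from the classical exponential moment computation that underlies Bernstein's inequality. It replaces the Rosenthal, Bernstein and Cauchy-Schwarz steps together.
- The standard bound on the wavelet coefficients of a bounded function shows that every omitted coefficient is already at most of the order of its threshold. The omitted levels are therefore part of the ideal risk and need no estimate of their own.
- One application of Hölder's inequality then treats all levels and all $p$ at once.

As a by-product, the condition $s>2/p$ for $p<2$ is relaxed to $s>1/p-1/2$ with no change to the estimator.

Sections 2 and 3 fix the model and the basis. Section 4 presents the estimator and two lemmas, and Section 5 the theorems. All proofs are in Section 6.

## 2 Competing risks

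A unit fails at a time $T$ from a cause $\delta\in\{1,\dots,m\}$. We observe $n\ge2$ independent copies $(T_1,\delta_1),\dots,(T_n,\delta_n)$ of $(T,\delta)$. The target is the sub-density function
$$f(t,v)=\frac{\partial}{\partial t}P(T\le t,\ \delta=v),\qquad v=1,\dots,m,$$
and $g(t)=\sum_{v=1}^m f(t,v)$ is the density of $T$. The following assumptions are in force throughout.

- For some $a>0$, $f$ vanishes outside $[-a,a]^2$.
- For some $G>0$, $g(t)\le G$ for all $t$.

The step extension of $f$ is
$$f_*(t,y)=\sum_{v=1}^m f(t,v)\mathbf 1_{\{v-1/2\le y<v+1/2\}}.$$
It agrees with $f$ when $y\in\{1,\dots,m\}$. It is bounded by $G$, so it defines an element of $\mathbb L_2([-a,a]^2)$. We write $\|\cdot\|_2$ for the norm of this space.

## 3 Two dimensional wavelets

Let
$$\{\Phi_{\tau,\mathbf k}:\ \mathbf k\in\Lambda_\tau\}\cup\{\Psi_{j,\mathbf k,\ell}:\ j\ge\tau,\ \mathbf k\in\Lambda_j,\ \ell\in\{1,2,3\}\}$$
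be the orthonormal tensor product basis of $\mathbb L_2([-a,a]^2)$ built from bounded, compactly supported father and mother wavelets (see Mallat (2009)). Its elements are extended by zero outside the square. The $\Phi_{\tau,\mathbf k}$ are said to have level $\tau$ and the $\Psi_{j,\mathbf k,\ell}$ level $j$.

We use two features of this basis, both valid whether the boundary is handled by periodization or by boundary wavelets. There are positive constants $A$, $L$, $D$ such that:

- $\mathrm{Card}(\Lambda_j)\le D4^j$;
- each basis function of level $j$ is bounded in absolute value by $A2^j$ and vanishes outside a product $I\times I'$ of two sets of Lebesgue measure at most $L2^{-j}$.

Denote the coefficients of $f_*$ by $\alpha_{\tau,\mathbf k}=\iint f_*\Phi_{\tau,\mathbf k}$ and $\beta_{j,\mathbf k,\ell}=\iint f_*\Psi_{j,\mathbf k,\ell}$. For $s>0$ and $0<p,r\le\infty$, the statement $f_*\in\mathbf B^s_{p,r}(M)$ means that the array
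$$2^{j(s+1-2/p)}\,\big\|(\beta_{j,\mathbf k,\ell})_{\mathbf k\in\Lambda_j}\big\|_{\ell_p},\qquad j\ge\tau,\ \ell\in\{1,2,3\},\tag{3.1}$$
has $\ell_r$ norm at most a constant $M_*$ determined by $M$. We shall only use that each entry of (3.1) is at most $M_*$.

## 4 Estimators

Let $\Theta$ be a basis function, and let $b=\iint f_*\Theta$ be the corresponding coefficient. It is estimated by
$$\hat b=\frac1n\sum_{i=1}^nW_i,\qquad W_i=\int_{\delta_i-1/2}^{\delta_i+1/2}\Theta(T_i,y)\,dy.\tag{4.1}$$
This defines $\hat\alpha_{\tau,\mathbf k}$ and $\hat\beta_{j,\mathbf k,\ell}$. Put
$$\theta_j=2^{-j/2}\sqrt{\frac{\ln n}{n}},\qquad K=AL\max(1,GL),$$
and let $J_1$ be the largest integer with $2^{J_1}\le n/\ln n$.

**Lemma 4.1** *If $\Theta$ has level $j$, then*
$$E(W_1)=b,\qquad |W_1|\le K,\qquad E|W_1|\le K2^{-j}.$$
*In particular, $|b|\le K2^{-j}$ and $E(W_1^2)\le K^22^{-j}$.*

**Lemma 4.2** *If $\Theta$ has level $j\le J_1$, then $Z=|\hat b-b|/(K\theta_j)$ satisfies*
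$$E(n^Z)\le 2n.$$

The hard thresholding estimator of Chesneau, Dewan and Doosti (2012) is
$$\hat f^H=\sum_{\mathbf k\in\Lambda_\tau}\hat\alpha_{\tau,\mathbf k}\Phi_{\tau,\mathbf k}+\sum_{\ell=1}^3\sum_{j=\tau}^{J_1}\sum_{\mathbf k\in\Lambda_j}\hat\beta_{j,\mathbf k,\ell}\mathbf 1_{\{|\hat\beta_{j,\mathbf k,\ell}|\ge\kappa\theta_j\}}\Psi_{j,\mathbf k,\ell}.\tag{4.2}$$
The constant $\kappa>0$ must be large enough. We ask that
$$P\big(|\hat\beta_{j,\mathbf k,\ell}-\beta_{j,\mathbf k,\ell}|>\kappa\theta_j/2\big)\le\frac2n\qquad\text{for all }\tau\le j\le J_1,\ \mathbf k\in\Lambda_j,\ \ell\in\{1,2,3\}.\tag{4.3}$$

**Every $\kappa\ge4K$ satisfies (4.3).** Indeed, for such $\kappa$, Lemma 4.2 bounds the probability by $P(Z>2)\le n^{-2}E(n^Z)\le2/n$. The original paper chooses $\kappa$ so that the same probability is at most $2/n^2$, so its choice is covered as well.

## 5 Results

The first theorem compares the risk with an ideal risk in which all levels, estimated or not, appear in the same form. It requires no smoothness.

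**Theorem 5.1 (Oracle inequality for $\hat f^H$)** *Under the assumptions of Sections 2 and 3, let $\hat f^H$ be given by (4.2), with $\kappa\ge4K$ or, more generally, with $\kappa$ satisfying (4.3). Then*
$$E\|\hat f^H-f_*\|_2^2\le C\left(\frac1n+\sum_{\ell=1}^3\sum_{j=\tau}^{\infty}\sum_{\mathbf k\in\Lambda_j}\min(\beta_{j,\mathbf k,\ell}^2,\theta_j^2)\right),$$
*where $C$ depends only on the basis, $G$ and $\kappa$.*

**Theorem 5.2 (Rate of convergence of $\hat f^H$)** *In the setting of Theorem 5.1, suppose that $f_*\in\mathbf B^s_{p,r}(M)$ with $0<p,r\le\infty$ and $s>\max(0,1/p-1/2)$. Then*
$$E\|\hat f^H-f_*\|_2^2\le C\left(\frac{\ln n}{n}\right)^{2s/(2s+1)},$$
*where $C$ depends only on the basis, $G$, $\kappa$, $s$, $p$ and $M_*$.*

For $p\ge2$ the condition on $s$ reads $s>0$, and for $p<2$ it is implied by $s>2/p$. Theorem 5.2 thus contains the main theorem of Chesneau, Dewan and Doosti (2012).

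## 6 Proofs

**Notations.** The letter $C$ stands for constants, not always the same, with the dependence allowed in the theorem being proved.

**Proof of Lemma 4.1.** By the definition of $f_*$,
$$E(W_1)=\sum_{v=1}^m\int f(t,v)\int_{v-1/2}^{v+1/2}\Theta(t,y)\,dy\,dt=\iint f_*\Theta=b.$$
The size and support of $\Theta$ give
$$|W_1|\le\int|\Theta(T_1,y)|\,dy\le AL\,\mathbf 1_{\{T_1\in I\}},$$
and $P(T_1\in I)\le GL2^{-j}$. The bounds on $|W_1|$ and $E|W_1|$ follow. Finally, $|b|\le E|W_1|$ and $E(W_1^2)\le KE|W_1|$. •

**Proof of Lemma 4.2.** Take $u=\pm2^j\theta_j$. Then $u^2=2^j\ln n/n\le1$, so $|uW_1/K|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, Lemma 4.1 yields
$$E\big(e^{uW_1/K}\big)\le1+\frac{ub}{K}+u^22^{-j}\le\exp\left(\frac{ub}{K}+\frac{\ln n}{n}\right).$$
By independence, $E\big(e^{nu(\hat b-b)/K}\big)\le n$. As $nu=\pm(\ln n)/\theta_j$, this says that $E\big(n^{\pm(\hat b-b)/(K\theta_j)}\big)\le n$. Adding the two inequalities proves the lemma. •

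**Proof of Theorem 5.1.** By Parseval's identity, the risk is the sum of the mean squared errors of the coefficients of $\hat f^H$. By Lemma 4.1, the $\hat\alpha_{\tau,\mathbf k}$ are unbiased with variance at most $K^22^{-\tau}/n$, so together they contribute at most $C/n$.

Fix $(j,\mathbf k,\ell)$ and drop these indices from $\beta$ and $\hat\beta$. Let $\Delta$ be the absolute error of the corresponding coefficient of $\hat f^H$.

*Levels $j>J_1$.* Here $\Delta=|\beta|$. Since $2^j>n/\ln n$, Lemma 4.1 gives $|\beta|\le K2^{-j}\le K\theta_j$. Hence
$$\Delta^2\le C\min(\beta^2,\theta_j^2).\tag{6.1}$$

*Levels $j\le J_1$.* Write $\lambda=\kappa\theta_j$, $\xi=|\hat\beta-\beta|=K\theta_jZ$ and $B=\{\xi>\lambda/2\}$. Thresholding moves $\hat\beta$ by at most $\lambda$, so $\Delta\le\xi+\lambda$. Thus $\Delta\le3\xi$ on $B$, and $\Delta\le3\lambda/2$ outside $B$.

Outside $B$ we also have $\Delta\le|\beta|$. This is an equality if $\hat\beta$ is discarded. If it is kept, then $|\beta|\ge\lambda-\xi\ge\xi=\Delta$. We have obtained the inequality of Delyon and Juditsky,
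$$\Delta^2\le\min(\beta^2,9\lambda^2/4)+9K^2\theta_j^2Z^2\mathbf 1_B.$$
For $z>2$ we have $z^2\le2^{z+1}\le8n^{z-2}$, so that
$$Z^2\mathbf 1_B\le4\cdot\mathbf 1_B+8n^{Z-2}.$$
By (4.3) and Lemma 4.2, the right side has expectation at most $24/n$. Therefore
$$E(\Delta^2)\le C\min(\beta^2,\theta_j^2)+C\theta_j^2/n.\tag{6.2}$$

Summing (6.1) and (6.2) over all coefficients proves the theorem, because
$$\sum_{j=\tau}^{J_1}3\,\mathrm{Card}(\Lambda_j)\,\theta_j^2\le3D\,\frac{\ln n}{n}\sum_{j\le J_1}2^j\le6D.\qquad\bullet$$

**Proof of Theorem 5.2.** Put $q=\min(p,2)$ and $\gamma=q(s+1/2)-1$. The assumption on $s$ says exactly that $\gamma>0$. By Hölder's inequality and (3.1),
$$\sum_{\mathbf k\in\Lambda_j}|\beta_{j,\mathbf k,\ell}|^q\le(D4^j)^{1-q/p}\big(M_*2^{-j(s+1-2/p)}\big)^q=C\,4^j\,2^{-jq(s+1)}.$$

Let $N=(n/\ln n)^{1/(2s+1)}$ and $x_j=2^j/N$, so that
$$4^j\theta_j^2=N^{-2s}x_j,\qquad 2^{-j(s+1)}/\theta_j=x_j^{-(s+1/2)}.$$
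Since $q\le2$, the number $\min(\beta^2,\theta_j^2)$ is at most both $\theta_j^2$ and $\theta_j^2|\beta/\theta_j|^q$. Hence, for every $j\ge\tau$ and every $\ell$,
$$\sum_{\mathbf k\in\Lambda_j}\min(\beta_{j,\mathbf k,\ell}^2,\theta_j^2)\le C\,4^j\theta_j^2\min\Big(1,\big(2^{-j(s+1)}/\theta_j\big)^q\Big)=C\,N^{-2s}\min(x_j,x_j^{-\gamma}).$$
The $x_j$ form a geometric progression of ratio $2$. Summing over $x_j\le1$ and over $x_j>1$ gives
$$\sum_j\min(x_j,x_j^{-\gamma})\le2+\frac1{1-2^{-\gamma}}.$$
Theorem 5.1 now bounds the risk by $C(1/n+N^{-2s})$. This is at most $C(\ln n/n)^{2s/(2s+1)}$, and Theorem 5.2 is proved. •
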